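\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mi}{\mathcal{I}}
\newcommand{\me}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bmo}{\mathrm{bmo}}
\newcommand{\nn}[1]{[\![#1]\!]}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\bf Systems with Interconnected Obstacles and Fully Coupled Drivers:\\ Well-Posedness under Additive Noise and for Generic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

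\begin{abstract}
We study the systems of PDEs and of reflected backward stochastic differential equations (BSDEs) that come from optimal switching, with any number of modes, when each Lipschitz driver depends on the values and the gradients of all the components. We prove that they are well posed for typical data, in two senses. First, once an arbitrarily small multiple of almost any Brownian path is added, the system of reflected BSDEs has a unique solution for all drivers at once. This holds in a non-Markovian framework, for bounded data and for switching costs that are bounded away from zero and have drift bounded above. Second, without noise, the viscosity solution of the PDE system is unique for an open and dense set of H\"older running payoffs. This holds for uniformly parabolic periodic systems with smooth positive costs satisfying the strict triangle inequality and a smooth, strictly consistent terminal condition. In both cases the solution is Lipschitz stable and the Picard iteration converges geometrically.
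\end{abstract}

\noindent\textbf{Keywords}: Interconnected obstacles; Multi-modes switching; Reflected backward stochastic differential equations; Viscosity solution; Regularization by noise; Generic uniqueness.

\section{Introduction}

This paper deals with existence and uniqueness for the following system with interconnected obstacles: for $i\in\mi:=\{1,\dots,m\}$,
\begin{equation}\label{pde}
\begin{cases}
\min\Big\{u^i-\max\limits_{j\ne i}(u^j-g_{ij})\,;\ -\partial_tu^i-\mathcal Lu^i-f_i\big(t,x,(u^l)_{l\in\mi},(\sigma^\top D_xu^l)_{l\in\mi}\big)-\phi_i(t,x)\Big\}=0,\\
u^i(T,x)=h_i(x).
\end{cases}
\end{equation}
Here $\mathcal L=b^\top D_x+\frac12\mathrm{Tr}[\sigma\sigma^\top D^2_x]$ is the generator of the diffusion
\begin{equation}\label{sde}
dX^{t,x}_s=b(s,X^{t,x}_s)ds+\sigma(s,X^{t,x}_s)dB_s,\qquad X^{t,x}_t=x .
\end{equation}
The drivers $f_i$ are Lipschitz in the values and the gradients of all the components. We impose no monotonicity and no structure on this dependence, and we call such drivers \emph{fully coupled}.

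When $f=0$, \eqref{pde} is the Bellman system of a switching problem. A plant earns $\phi_i$ per unit of time in mode $i$, pays $g_{ij}$ to pass from mode $i$ to mode $j$, and receives $h_i$ at time $T$. Its best expected profit from mode $i$ is $u^i$ (see \cite{DHP,HM}). Nonlinear drivers describe recursive utilities and model uncertainty. Full coupling lets the valuation of one mode take into account the level and the volatility of the values of the others.

The probabilistic counterpart of \eqref{pde} is the case $w=0$ of the following system of reflected BSDEs: for $i\in\mi$ and $t\le T$,
\begin{equation}\label{bsde}
\begin{cases}
Y^i_t=\xi^i+\int_t^Tf_i(s,Y_s,Z_s)ds+w^i_T-w^i_t+K^i_T-K^i_t-\int_t^TZ^i_sdB_s,\\[2pt]
Y^i_t\ge\max\limits_{j\ne i}(Y^j_t-g_{ij}(t)),\qquad
\int_0^T\big[Y^i_s-\max\limits_{j\ne i}(Y^j_s-g_{ij}(s))\big]dK^i_s=0 .
\end{cases}
\end{equation}
The function $w:[0,T]\to\R^m$ is deterministic and continuous, and represents an additional cumulated payoff.

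For $w=0$, Hu and Tang \cite{HT} solved \eqref{bsde} when $f_i$ depends on $(y^i,z^i)$, and Hamad\`ene and Zhang \cite{HZ} allowed a monotone dependence on the other $y^j$. Chassagneux, Elie and Kharroubi \cite{CEK} removed the monotonicity. On the PDE side, the monotone case is due to Hamad\`ene and Morlais \cite{HM}. Hamad\`ene, Mnif and Neffati \cite{HMN} removed the monotonicity by freezing the coupling and using a contraction. In all these works $f_i$ depends on $z$ only through $z^i$.

For fully coupled drivers, De Angelis, Ferrari and Hamad\`ene \cite{DFH} proved existence in a nondegenerate Markovian framework and left uniqueness open. Chassagneux and Richou \cite{CR} obtained Markovian existence results for general oblique reflections. They also proved uniqueness for smooth domains, but the domain of \eqref{bsde} has corners when $m\ge3$. B\'en\'ezet, Chassagneux and Richou \cite{BCR} proved well-posedness for certain switching problems in which the next mode is drawn at random rather than chosen. None of these works gives uniqueness for \eqref{pde} or \eqref{bsde} with three or more modes and fully coupled drivers. The difficulty is that the usual estimate bounds $Z-Z'$ only by the square root of the size of $Y-Y'$, which is not enough for a contraction.

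We obtain uniqueness for any number of modes and for typical data, in two forms.

\smallskip\noindent
a) \emph{Additive noise} (Theorem \ref{mainA}). There is a set of paths of full Wiener measure, stable under multiplication by any $\eta>0$, such that \eqref{bsde} has a unique solution for every $w$ in this set. The same set works for all fully coupled Lipschitz drivers with $f(\cdot,0,0)$ bounded, all bounded terminal values consistent with the obstacles, and all bounded continuous costs that are bounded away from zero and have drift bounded above. No Markov property, ellipticity or triangle inequality is needed. In a Markovian model, the choice $w=\eta W$ corresponds formally to adding the white noise $\eta\dot W^i_t$ to the $i$-th equation of \eqref{pde}, as in \cite{PP}.

\smallskip\noindent
b) \emph{No noise} (Theorem \ref{mainB}). Suppose that \eqref{pde} is uniformly parabolic and periodic in $x$, that $b,\sigma$ are Lipschitz and that $f$ is also locally Lipschitz in $(t,x)$. Suppose that the costs are smooth and positive and satisfy the strict triangle inequality, and that $h$ is smooth and strictly above its obstacle. Then, for every such $f$, there is an open and dense set of H\"older payoffs $\phi$ for which \eqref{pde} and the associated reflected BSDEs have a unique solution. This set is defined by an explicit nondegeneracy condition at the points where two switching regions of the same mode meet.

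\smallskip
Both theorems concern typical data. We do not claim uniqueness for every datum when $w=0$.

The proofs use the freezing method of \cite{CEK,HMN} and one new criterion. The frozen map is a contraction as soon as $Z$ satisfies a uniform Lipschitz estimate on each member of a family of time intervals $I$ which covers almost all of $[0,T]$ and satisfies $\sum_I|I|^{1/2}<\infty$. In case a), we show that two different switches can both be optimal near a given time only if, at most scales, the noise almost stays in a wedge. Cone times of planar Brownian motion for an angle less than $\pi$ form a set of dimension less than $1/2$ (see \cite{Ev}), and $1/2$ is exactly the threshold of the criterion. We prove the quantitative version that we need.

The idea that one typical path can restore uniqueness for a differential equation goes back to Davie \cite{Da}; see also \cite{CG}. Those works rely on averaging along the path, which is a different mechanism. Baire-generic uniqueness for BSDEs without reflection appears in \cite{BMO}.

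Section 2 gives the notations and assumptions. Section 3 contains the estimates for the frozen system and the contraction criterion. Sections 4 and 5 prove the two main results.

\section{Preliminaries and notations}

Let $m\ge2$ and $T>0$. Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\PP)$ and $(\mathcal F_t)_{t\le T}$ its augmented filtration. We write $\E_\nu$ for $\E[\,\cdot\,|\mathcal F_\nu]$. We use the maximum norm on $\R^m$ and the Euclidean norm on $\R^{m\times d}$. The following spaces are understood componentwise:
\begin{itemize}
\item[a)] $\mathcal S^2$ consists of the continuous adapted processes with $\E[\sup_t|Y_t|^2]<\infty$;
\item[b)] $\mathcal A^2$ consists of the nondecreasing elements of $\mathcal S^2$ which start from $0$;
\item[c)] $\mathcal H^2$ consists of the progressively measurable processes with $\E\int_0^T|Z_t|^2dt<\infty$.
\end{itemize}
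A solution of \eqref{bsde} is a triple $(Y,Z,K)\in\mathcal S^2\times\mathcal H^2\times\mathcal A^2$ satisfying \eqref{bsde}. For $F\in\mathcal H^2$ we set
\[
\|F\|_\bmo^2:=\sup_{s\le T}\Big\|\E_s\int_s^T|F_r|^2dr\Big\|_\infty,\qquad
\|F\|_{*,t}:=\sup_{t\le s\le T}\Big\|\E_s\int_s^T|F_r|dr\Big\|_\infty,\qquad \|F\|_*:=\|F\|_{*,0}.
\]
Martingales are continuous in this filtration, so these bounds extend to stopping times.

We assume that there are constants $c,\Lambda>0$ with the following properties.
\begin{itemize}
\item[\textbf{(H1)}] The map $f:\Omega\times[0,T]\times\R^m\times\R^{m\times d}\to\R^m$ is progressively measurable, $|f(t,0,0)|\le\Lambda$, and
\[|f(t,y,z)-f(t,y',z')|\le\Lambda(|y-y'|+|z-z'|).\]
\item[\textbf{(H2)}] We have $g_{ii}=0$. For $i\ne j$, the process $g_{ij}$ is continuous and adapted, $c\le g_{ij}\le\Lambda$, and $g_{ij}(t)-\Lambda t$ is a supermartingale.
\item[\textbf{(H3)}] The terminal value $\xi$ is $\mathcal F_T$-measurable, $|\xi|\le\Lambda$, and $\xi^i\ge\xi^j-g_{ij}(T)$ for all $i,j$.
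\end{itemize}

\begin{remark}
Constant costs of any sign with no free loop reduce to (H2). Choose $c>0$ so that every loop has positive cost for $g-c$. Let $-v_i$ be the least cost, for $g-c$, of a possibly empty sequence of switches from $i$. Then $Y-v$ solves a system with costs $g_{ij}+v_i-v_j\ge c$.
\end{remark}

Let $\me:=\{(i,j)\in\mi^2:i\ne j\}$. A \emph{pair} $e=(i,j)\in\me$ has \emph{origin} $i$ and \emph{target} $j$. We set
\[
a_e:=Y^i-Y^j+g_{ij}\ge0,\qquad w^e:=w^j-w^i .
\]
A \emph{chain} $\pi$ from $i$ to $j$ is a sequence of consecutive pairs leading from $i$ to $j$ through distinct modes, and $a_\pi:=\sum_{e\in\pi}a_e$. In Section 3, unless otherwise stated, $C$ denotes a constant depending only on $m,T,c,\Lambda$ and $w$.

\section{Estimates for Systems of Reflected BSDEs with Oblique Reflection}

Throughout this section (H1)--(H3) hold and $w$ is any continuous function. The \emph{frozen system} with source $F\in\mathcal H^2$ is \eqref{bsde} with $f(s,Y_s,Z_s)$ replaced by $F_s$. We use the following known result.

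\begin{theorem}[see \cite{HZ}]\label{known}
Suppose that $w=0$, that the costs $g_{ij}$, $i\ne j$, are positive, bounded, continuous and adapted, and that $\xi$ is square integrable and satisfies the constraints at time $T$. Then the frozen system has a solution.
\end{theorem}

Existence follows for every continuous $w$. On an interval $[t_0,t_1]$ with $\osc_{[t_0,t_1]}w\le c/4$, the change of unknown $Y_t+w_t-w_{t_1}$ gives a system with $w=0$ and costs $g_e(t)+w^e_t-w^e_{t_1}\ge c/2$. We solve backward on finitely many such intervals. Uniqueness follows from part (i) of the next lemma, whose proof is the usual verification argument \cite{DHP,HT}.

\begin{lemma}\label{basic}
Let $(Y,Z,K)$ solve the frozen system with source $F$. Let $t\le s\le T$, and let $\nu$ be a stopping time with values in $[t,s]$.

\noindent(i) Suppose that $(Y',Z',K')\in\mathcal S^2\times\mathcal H^2\times\mathcal A^2$ satisfies on $[t,s]$ the dynamics with source $F'$ and the constraints, but not necessarily the minimality condition. Then
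\[
\max_i(Y^i_\nu-Y'^i_\nu)\le\E_\nu\Big[\max_i(Y^i_s-Y'^i_s)+\int_\nu^s|F_r-F'_r|dr\Big].
\]
(ii) For every $i$,
\[
\E_\nu[K^i_s-K^i_\nu]\le C\Big(s-t+\osc_{[t,s]}w+\E_\nu\int_\nu^s|F_r|dr\Big).
\]
(iii) Let $G:=2|F|+m\Lambda$. For every chain $\pi$ from $i$ to $j$, the process $a_\pi-w^{(i,j)}-\int_0^\cdot G_rdr-K^j$ is a supermartingale.
\end{lemma}

\begin{proof}
(i) Put $\tau_0=\nu$ and $\alpha_0=i$. Let $\tau_{n+1}$ be the first time from $\tau_n$ on at which $Y^{\alpha_n}$ touches its obstacle, or $s$ if there is no such time before $s$. If $\tau_{n+1}<s$, let $\alpha_{n+1}$ be the smallest mode attaining the obstacle. Otherwise let $\alpha_{n+1}=\alpha_n$.

Each switch raises the current component of $Y$ by at least $c$. If there were infinitely many switches, continuity at $\lim\tau_n$ would give an infinite strictly increasing sequence among $m$ numbers. Hence $\tau_n=s$ for large $n$, almost surely.

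The process $K^{\alpha_n}$ is constant on $[\tau_n,\tau_{n+1}]$. At a switch, the current component of $Y-Y'$ does not decrease, because $Y'$ satisfies the constraints. Therefore
\[
Y^i_\nu-Y'^i_\nu\le\E_\nu\Big[\max_j(Y^j_{\tau_n}-Y'^j_{\tau_n})+\int_\nu^{\tau_n}|F_r-F'_r|dr\Big],
\]
and we conclude by dominated convergence.

(ii) After subdividing $[t,s]$ into a bounded number of intervals, we may assume that
$\lambda:=c^{-1}(\Lambda(s-t)+2\osc_{[t,s]}w)\le1$. Define
\[
Y'^i_r:=\E_r\big[(1-\lambda)Y^i_s+\lambda\max_jY^j_s\big]+w^i_s-w^i_r .
\]
By (H2), for $i\ne j$,
\[
Y'^i_r-Y'^j_r\ge-(1-\lambda)\E_r[g_{ij}(s)]-2\osc_{[t,s]}w\ge-(1-\lambda)g_{ij}(r)-\lambda c\ge-g_{ij}(r).
\]
Moreover $0\le Y'^i_s-Y^i_s\le\lambda\Lambda$. So (i), with $F'=0$ and $K'=0$, gives
\[
Y^i_\nu\le\E_\nu[Y^i_s]+\lambda\Lambda+w^i_s-w^i_\nu+\E_\nu\int_\nu^s|F_r|dr .
\]
By the equation for $Y^i$, we get $\E_\nu[K^i_s-K^i_\nu]\le\lambda\Lambda+2\E_\nu\int_\nu^s|F_r|dr$.

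(iii) We have $a_\pi=Y^i-Y^j+\sum_{e\in\pi}g_e$ and
\[
d(Y^i-Y^j)=(F^j-F^i)dt+dw^{(i,j)}+dK^j-dK^i+(Z^i-Z^j)dB .
\]
The claim follows from (H2).
\end{proof}

For $F\in\mathcal H^2$, let $(Y^F,Z^F,K^F)$ be the frozen solution and define
\[
\Theta(F):=f(\cdot,Y^F,Z^F).
\]
The solutions of \eqref{bsde} correspond exactly to the fixed points of $\Theta$ in $\mathcal H^2$.

\begin{lemma}\label{apriori}
There are $\beta,R_0>0$, depending only on $m,T,c,\Lambda,w$, such that the set
\[
\mathcal K:=\Big\{F\in\mathcal H^2:\ \E_t\int_t^Te^{\beta s}|F_s|^2ds\le R_0\ \text{ a.s. for all }t\Big\}
\]
is mapped into itself by $\Theta$ and contains every fixed point of $\Theta$. This set is complete for $\|\cdot\|_*$, and $|Y^F|\le C$ for $F\in\mathcal K$.
\end{lemma}

\begin{proof}
By Lemma \ref{basic}(ii), the solution with source $0$ has a bounded first component. Comparing with it, we get $|Y^F_s|\le C+\E_s\int_s^T|F_r|dr$.

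Fix $t\le r$, drop the index $F$, and let $S:=\sup_{[r,T]}|Y+w|$ and $J:=\int_r^T|F_s|ds$. Doob's inequality gives $\E_t[S^2]\le C(1+\E_t[J^2])$. It\^o's formula for $(Y^i+w^i)^2$ gives
\[
\E_t\int_r^T|Z^i_s|^2ds\le\E_t\big[S^2+2S(J+K^i_T-K^i_r)\big],
\]
and $K^i_T-K^i_r\le2S+J+|\int_r^TZ^i_sdB_s|$. By Young's inequality and (H1), there is a constant $C_0$ such that
\begin{equation}\label{ap}
\E_t\int_r^T|\Theta(F)_s|^2ds\le C_0\Big(1+\E_t\Big[\Big(\int_r^T|F_s|ds\Big)^2\Big]\Big).
\end{equation}
The Cauchy--Schwarz inequality and Young's convolution inequality give
\[
e^{\beta t}\Big(\int_t^T|F_s|ds\Big)^2+\int_t^T\beta e^{\beta r}\Big(\int_r^T|F_s|ds\Big)^2dr\le\frac5\beta\int_t^Te^{\beta s}|F_s|^2ds .
\]
Writing $e^{\beta s}=e^{\beta t}+\int_t^s\beta e^{\beta r}dr$, we deduce from \eqref{ap} that
\[
\E_t\int_t^Te^{\beta s}|\Theta(F)_s|^2ds\le C_0e^{\beta T}+\frac{5C_0}\beta\,\E_t\int_t^Te^{\beta s}|F_s|^2ds .
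\]
The first two claims follow with $\beta=10C_0$ and $R_0=2C_0e^{\beta T}$. Completeness follows from Fatou's lemma, since $\|\cdot\|_*$ dominates the norm of $L^1(dt\otimes d\PP)$. The bound on $Y^F$ follows from the first estimate of the proof.
\end{proof}

We now compare two frozen solutions $(Y,Z,K)$ and $(Y',Z',K')$ with the same $g$ and $w$, and with data $(\xi,F)$ and $(\xi',F')$. We write $\delta Y=Y-Y'$, and so on, and we assume that
\[
\eps(t):=\|\delta\xi\|_\infty+\|\delta F\|_{*,t}
\]
is finite. This function is nonincreasing. By Lemma \ref{basic}(i), $|\delta Y|\le\eps(t)$ on $[t,T]$.

Call a set $E\subset\me$ \emph{separated} if its pairs have distinct origins and none of its targets is one of its origins.

\begin{lemma}\label{sep}
Let $t\le\nu\le\tau\le T$ be stopping times, with $t$ deterministic, and let $E$ be an $\mathcal F_\nu$-measurable separated set. Suppose that $a_e>0$ and $a'_e>0$ on $[\nu,\tau)$ for every $e\notin E$. Then
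\[
\E_\nu\int_\nu^\tau|\delta Z_s|^2ds\le C\eps(t)\,\E_\nu\Big[\eps(t)\mathbf 1_{\{\nu<\tau\}}+\int_\nu^\tau|\delta F_s|ds\Big].
\]
\end{lemma}

\begin{proof}
If $j$ is not an origin in $E$, then $K^j$ and $K'^j$ are constant on $[\nu,\tau]$. It\^o's formula for $(\delta Y^j)^2$ gives the bound for $\delta Z^j$.

If $e=(i,j)\in E$, then $j$ is not an origin, $\delta Y^i-\delta Y^j=a_e-a'_e$, and on $[\nu,\tau]$
\[
(a_e-a'_e)(dK^i-dK'^i)=-a_e\,dK'^i-a'_e\,dK^i\le0 .
\]
It\^o's formula for $(\delta Y^i-\delta Y^j)^2$ gives the bound for $\delta Z^i-\delta Z^j$, hence for $\delta Z^i$.
\end{proof}

\begin{definition}
A \emph{summable cover} is a countable family $\mathcal P$ of compact subintervals of $[0,T]$ which covers $[0,T]$ up to a Lebesgue null set and satisfies $\sum_{I\in\mathcal P}|I|^{1/2}<\infty$. Two frozen solutions are \emph{$(\mathcal P,M)$-close} if
\begin{equation}\label{close}
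\E_t\int_t^{\max I}|\delta Z_s|^2ds\le M\eps(t)^2\qquad\text{for all }I\in\mathcal P\text{ and }t\in I .
\end{equation}
\end{definition}

Let $\Theta'$ be the map associated with other data $(f',\xi')$ and with the same $g$ and $w$. Put
\[
\Delta:=\|\xi-\xi'\|_\infty+\big\|\sup_{t,y,z}|f-f'|\big\|_\infty .
\]

\begin{proposition}\label{contr}
Let $\mathcal P$ be a summable cover and $M>0$. There are a norm $\nn\cdot$ equivalent to $\|\cdot\|_*$ and a constant $C_1$, depending only on $\mathcal P,M,T$ and the Lipschitz constant of $f$, with the following property. If the frozen solutions with data $(\xi,F)$ and $(\xi',F')$ are $(\mathcal P,M)$-close, then
\begin{align}
\nn{\Theta(F)-\Theta'(F')}&\le\tfrac12\nn{F-F'}+C_1\Delta,\label{c1}\\
\sup_t\|\delta Y_t\|_\infty+\|\delta Z\|_*&\le C_1(\nn{F-F'}+\Delta).\label{c2}
\end{align}
\end{proposition}

\begin{proof}
By dominated convergence, we can choose an integer $n$ such that
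\[
\varrho:=\frac Tn+\sqrt M\sum_{I\in\mathcal P}\Big(|I|\wedge\frac Tn\Big)^{1/2}\le\frac1{4\Lambda}.
\]
Let $t_q=qT/n$ and $\nn F:=\max_{0\le q<n}2^q\|F\|_{*,t_q}$. Fix $s\ge t_q$. For $p\ge q$ and $I\in\mathcal P$, apply the Cauchy--Schwarz inequality and \eqref{close} on the interval $I\cap[t_p,t_{p+1}]\cap[s,T]$. Summing over $I$ and $p$, we get
\[
\E_s\int_s^T(|\delta Y_r|+|\delta Z_r|)dr\le\varrho\sum_{p=q}^{n-1}\eps(t_p)\le\varrho\big(n\Delta+2^{1-q}\nn{F-F'}\big).
\]
Together with $|\delta Y|\le\eps(0)$, this gives \eqref{c2}. Since
$|\Theta(F)-\Theta'(F')|\le\Lambda(|\delta Y|+|\delta Z|)+\Delta$
and $2\Lambda\varrho\le\frac12$, it also gives \eqref{c1}.
\end{proof}

\section{The first main result: Existence and uniqueness under additive noise}

By rescaling time, we take $T=1$ in this section. We first define the set of good paths. We then show that each of them provides a summable cover on whose intervals only one constraint can be active.

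Let $\mu$ be the standard Gaussian measure on $\R^m$. For $x\in\R^m$ and $e=(i,j)$, write $x^e=x^j-x^i$. For distinct pairs $e,e'$, let
\[
V_{e,e'}(x):=((x^e)^-)^2+((x^{e'})^-)^2 .
\]

\begin{lemma}\label{spec}
There are $\lambda>0$ and $\kappa\in(\frac12,1)$, depending only on $m$, such that for all $e\ne e'$ and $\varphi\in H^1(\mu)$,
\[
\int\Big(\frac12|\nabla\varphi|^2+\lambda V_{e,e'}\varphi^2\Big)d\mu\ge\kappa\int\varphi^2d\mu .
\]
Here $|\nabla\varphi|$ is the Euclidean norm.
\end{lemma}

\begin{proof}
The best constant is nondecreasing in $\lambda$. Suppose that, for some $e\neq e'$, it is at most $\frac12$ for every $\lambda$. The embedding $H^1(\mu)\subset L^2(\mu)$ is compact. Letting $\lambda\to\infty$ along approximate minimizers, we obtain $\varphi$ with
\[
\int\varphi^2d\mu=1,\qquad\int|\nabla\varphi|^2d\mu\le1,\qquad\varphi=0\ \text{ a.e. on }\{x^e<0\}\cup\{x^{e'}<0\}.
\]
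Let $S$ be the orthogonal reflection across $\{x^e=0\}$ and $\tilde\varphi=\varphi-\varphi\circ S$. Then $\tilde\varphi$ has mean zero and $\int|\nabla\tilde\varphi|^2d\mu\le2=\int\tilde\varphi^2d\mu$. So equality holds in the Gaussian Poincar\'e inequality, and $\tilde\varphi$ is a nonzero linear form. But $\tilde\varphi$ vanishes on the open set $\{x^e>0>x^{e'}\}$. This set is nonempty because $x^{e'}$ is not a positive multiple of $x^e$, which is a contradiction. There are finitely many choices of $(e,e')$, so the lemma follows.
\end{proof}

Fix an integer $N>2m^2$ such that $\kappa':=\kappa(1-2m^2/N)>\frac12$. For $t\in[0,1)$ and an interval $J\subset(0,1-t]$, set
\[
H_e(t,J):=\int_J\big((w^e_{t+\rho}-w^e_t)^-\big)^2\,\frac{d\rho}{\rho^2}.
\]
Consider a dyadic interval $[t,t+2^{-n}]$, where $t=1-\ell2^{-n}$ and $1\le\ell\le2^n$. We divide the range of scales $[2^{-n},1-t]$ into the $N$ \emph{blocks}
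\[
J_q:=[2^{-n}\ell^{(q-1)/N},\,2^{-n}\ell^{q/N}],\qquad q=1,\dots,N .
\]
The dyadic interval is \emph{$A$-critical} if, for at least $N-2m^2$ values of $q$, there are two distinct pairs $e,e'$ with $H_e(t,J_q)\le A$ and $H_{e'}(t,J_q)\le A$. The pairs may depend on $q$. Let $N_n(A)$ be the number of $A$-critical intervals of length $2^{-n}$.

\begin{definition}
The set $\mathcal G$ consists of the $w\in C([0,1];\R^m)$ such that:
\begin{itemize}
\item[(G1)] $|w_s-w_t|\le C_w\big(|s-t|(1-\log|s-t|)\big)^{1/2}$ for some $C_w$ and all $s\ne t$;
\item[(G2)] $\sum_n2^{-n/2}N_n(A)<\infty$ for every $A>0$.
\end{itemize}
\end{definition}

\begin{proposition}\label{full}
The set $\mathcal G$ has full Wiener measure, and $\eta\,\mathcal G=\mathcal G$ for every $\eta>0$.
\end{proposition}

\begin{proof}
The invariance is clear, and (G1) follows from L\'evy's modulus of continuity. Let $W$ be an $m$-dimensional Brownian motion on an auxiliary space, extended to all positive times, and fix $t=1-\ell2^{-n}$. The process
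\[
U_v:=\exp(-v/2)\,(W_{t+\exp v}-W_t),\qquad v\in\R,
\]
is the stationary Ornstein--Uhlenbeck process with Dirichlet form $\frac12\int|\nabla\varphi|^2d\mu$. For $w=W$,
\[
H_e(t,J_q)+H_{e'}(t,J_q)=\int_{\log J_q}V_{e,e'}(U_v)dv,
\]
and the interval $\log J_q$ has length $(\log\ell)/N$. By Lemma \ref{spec}, the Feynman--Kac operator of $U$ over such an interval, with potential $\lambda V_{e,e'}$, has norm at most $\ell^{-\kappa/N}$ on $L^2(\mu)$. Without potential its norm is $1$.

Choose $N-2m^2$ blocks, and two distinct pairs for each of them. By the exponential Chebyshev inequality and the Markov property, the probability that all the corresponding integrals $H$ are at most $A$ is bounded by $\exp(2\lambda AN)\,\ell^{-\kappa'}$. The number of choices depends only on $m$. Summing over $\ell$, we see that the expectation of $N_n(A)$ is at most $C_A2^{n(1-\kappa')}$. Since $\kappa'>\frac12$, the series in (G2) has finite expectation. It remains to let $A$ run over the integers.
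\end{proof}

Fix $w\in\mathcal G$ and $c,\Lambda,R>0$. Call a frozen solution \emph{admissible} if its costs and terminal value satisfy (H2)--(H3) and its source satisfies $\|F\|_\bmo\le R$. A pair $e$ is \emph{possible} on an interval $I$ if, for some admissible solution, $a_e$ has a zero in $I$ with positive probability. This is a deterministic property of $e$ and $I$.

\begin{proposition}\label{cover}
There is a summable cover $\mathcal P$ such that at most one pair is possible on each $I\in\mathcal P$.
\end{proposition}

\begin{proof}
Fix a dyadic interval $[t,t+2^{-n}]$, with $t=1-\ell2^{-n}$. Below, $n\ge n_0$, and the constants $n_0$ and $A$ depend only on $m,c,\Lambda,R,w$.

Let $2^{-n}\le\rho\le1-t$ and let $\nu$ be a stopping time in $[t,t+\rho]$. By (G1) and Lemma \ref{basic}(ii), every admissible solution satisfies, for all $j$,
\begin{equation}\label{rough}
2\osc_{[t,t+\rho]}w+\E_\nu\Big[\int_\nu^{t+\rho}G_sds+K^j_{t+\rho}-K^j_\nu\Big]\le C\sqrt{n\rho}\le n\sqrt\rho .
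\end{equation}
Lemma \ref{basic}(iii) then gives
\begin{equation}\label{persist}
\E_\nu[a_e(t+\rho)]\le a_e(\nu)+n\sqrt\rho\qquad\text{for all }e\in\me .
\end{equation}

For a given admissible solution, a \emph{state of level $p$} is a triple $(E,r,\Gamma)$ in which $E\subset\me$ has $p$ elements, $2^{-n}\le r\le1-t$, $\Gamma\in\mathcal F_{t+r}$ has positive probability, and
\[
\sum_{e\in E}a_e(t+r)\le n^{3p}\sqrt r\quad\text{on }\Gamma .
\]
Suppose that $e$ is possible on $[t,t+2^{-n}]$. Applying \eqref{persist} at the first zero of $a_e$ in this interval, we see that some admissible solution has a state $(\{e\},2^{-n},\Gamma)$ of level $1$.

\smallskip\noindent\textbf{Step 1: From one level to the next.}
Given a state of level $p$, let $\PP^\Gamma:=\PP(\,\cdot\,|\Gamma)$, with expectation $\E^\Gamma$, and define
\[
\tau:=\inf\{s\in[t+r,1]:\ a_e(s)=0\text{ for some }e\notin E\},\qquad\chi(\rho):=\PP^\Gamma(\tau\le t+\rho),
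\]
with $\inf\emptyset=\infty$. If $\chi(1-t)<n^{-2}$, we put $r':=1-t$ and stop.

Otherwise, let $r'$ be the least $\rho\ge r$ with $\chi(\rho)\ge n^{-2}$. There is $e'\notin E$ such that the event $\Gamma':=\Gamma\cap\{\tau\le t+r',\ a_{e'}(\tau)=0\}$ satisfies $\PP^\Gamma(\Gamma')\ge(mn)^{-2}$. Apply \eqref{persist} at time $t+r$ to the pairs of $E$, and at time $\tau\wedge(t+r')$ to $e'$. Since all the $a_e$ are nonnegative,
\[
\E\Big[\sum_{e\in E\cup\{e'\}}a_e(t+r')\,\Big|\,\Gamma'\Big]\le m^2n^2(n^{3p}+m^2n)\sqrt{r'}\le n^{3(p+1)}\sqrt{r'} .
\]
So there is a state $(E\cup\{e'\},r',\Gamma'')$ of level $p+1$.

\smallskip\noindent\textbf{Step 2: The noise between two levels.}
Let $J:=[n^{6p}r,r']$, which may be empty. Consider a chain $\pi$ in $E$ from $i$ to $j$, where $j$ is not an origin in $E$. We claim that
\begin{equation}\label{hardy}
H_{(i,j)}(t,J)\le A .
\end{equation}
Indeed, $K^j$ is constant between $t+r$ and $\tau$. By \eqref{rough}, for $r\le\rho<r'$,
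\[
\E^\Gamma[K^j_{t+\rho}-K^j_{t+r}]\le\chi(\rho)\,n\sqrt\rho\le\sqrt\rho/n .
\]
Apply Lemma \ref{basic}(iii) between $t+r$ and $t+\rho$. Use $a_\pi(t+\rho)\ge0$, and use \eqref{rough} for the increment of $w$ on $[t,t+r]$. We obtain
\[
\big(w^{(i,j)}_{t+\rho}-w^{(i,j)}_t\big)^-\le2n^{3p}\sqrt r+\frac{\sqrt\rho}n+\int_r^\rho\E^\Gamma[G_{t+s}]ds .
\]
We integrate the square of each term against $\rho^{-2}d\rho$ on $J$. The first term contributes at most $4$, and the second at most $(\log2)/n$. By the inequalities of Hardy and Jensen, the third contributes at most $4\E^\Gamma\int_{t+r}^1G_s^2ds\le4(2R+m\Lambda)^2$. This proves \eqref{hardy}.

If $p=1$ and $E=\{e\}$, then \eqref{hardy} applies to $e$. If $p\ge2$, we claim that \emph{two distinct pairs} satisfy \eqref{hardy}.

Suppose first that $E$ contains no loop. From each origin, some chain in $E$ leads to a mode which is not an origin. If there are two different origins, they give two distinct pairs. If there is only one origin, the pairs of $E$ themselves are such chains.

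Suppose now that $E$ contains a loop. The sum of the $a_e$ along it equals the sum of the costs, so $n^{3p}\sqrt r\ge c$. Then $J\subset[c^2,1]$, and $H_e(t,J)\le16\|w\|_\infty^2/c^2$ for every $e\in\me$. The claim follows after enlarging $A$.

\smallskip\noindent\textbf{Step 3: Two possible pairs make the interval critical.}
Assume that $\ell>2^{n/4}$ and that two distinct pairs $e_1,e_2$ are possible on $[t,t+2^{-n}]$. Iterate Step 1 from each of them. The iteration stops, at the latest when $E=\me$. Relabel the two pairs so that the first scale $r'$ obtained from $e_1$ is no larger than the one obtained from $e_2$. The iteration from $e_1$ gives scales
\[
2^{-n}=r_1\le r_2\le\dots\le r_{L+1}=1-t,\qquad L\le m^2 .
\]
For each $p\le L$, two distinct pairs satisfy \eqref{hardy} on $[n^{6p}r_p,r_{p+1}]$. For $p=1$ these are $e_1$ and $e_2$, and for $p\ge2$ they are given by Step 2.

Each interval $[r_p,n^{6p}r_p]$ has logarithmic length $O(\log n)$, while each block has logarithmic length at least $(n\log2)/(4N)$. For large $n$, these $L$ intervals therefore meet at most $2m^2$ blocks in total. Every other block is contained in some $[n^{6p}r_p,r_{p+1}]$. Hence $[t,t+2^{-n}]$ is $A$-critical.

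\smallskip\noindent\textbf{Step 4: The cover.}
Let $b_n$ be the number of dyadic intervals of length $2^{-n}$ on which at least two pairs are possible. By Step 3, $b_n\le2^{n/4}+N_n(A)$ for $n\ge n_0$. So $\sum_n2^{-n/2}b_n<\infty$ by (G2).

Let $\mathcal P$ be the family of maximal dyadic intervals on which at most one pair is possible. It has at most $2b_n$ members of length $2^{-n-1}$, so $\sum_{I\in\mathcal P}|I|^{1/2}<\infty$. The set that it does not cover has measure at most $2^{-n}b_n$ for every $n$, and is therefore null.
\end{proof}

\begin{theorem}\label{mainA}
Let $w\in\mathcal G$. In particular, $w$ may be $\eta W$ for almost every Brownian path $W$ and any $\eta>0$. For all $(f,g,\xi)$ satisfying (H1)--(H3), with any constants $c,\Lambda>0$, the following hold.
\begin{itemize}
\item[(i)] System \eqref{bsde} has a unique solution in $\mathcal S^2\times\mathcal H^2\times\mathcal A^2$.
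\item[(ii)] If $(Y',Z',K')$ is the solution for data $(f',g,\xi')$ satisfying the same assumptions, then
\[
\sup_t\|Y_t-Y'_t\|_\infty+\|Z-Z'\|_*\le C\Delta,
\]
where $C$ depends only on $m,T,c,\Lambda,w$.
\item[(iii)] The frozen solutions with sources $\Theta^n(0)$ converge geometrically to $(Y,Z)$ in the norms of (ii).
\end{itemize}
\end{theorem}

\begin{proof}
Take $\mathcal K$ from Lemma \ref{apriori}, and apply Proposition \ref{cover} with $R=\sqrt{R_0}$. Consider two frozen solutions with the same costs and with sources in $\mathcal K$. On each $I\in\mathcal P$, Lemma \ref{sep} applies with $E$ equal to the set of possible pairs, which has at most one element. So the two solutions are $(\mathcal P,M)$-close, with $M$ independent of them.

By \eqref{c1}, $\Theta$ is a contraction of the complete space $(\mathcal K,\nn\cdot)$. Every fixed point of $\Theta$ in $\mathcal H^2$ belongs to $\mathcal K$, which proves (i). For the fixed points $F$ of $\Theta$ and $F'$ of $\Theta'$, \eqref{c1} gives $\nn{F-F'}\le2C_1\Delta$. Statements (ii) and (iii) now follow from \eqref{c2}.
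\end{proof}

\section{The second main result: Generic existence and uniqueness of the viscosity solution}

We now take $w=0$ and return to \eqref{pde}. All data are $2\pi$-periodic in $x\in\R^k$, and we write $Q:=[0,T]\times\mathbb T^k$ and $\mathcal D:=\partial_t+\mathcal L$. We assume the following.
\begin{itemize}
\item[\textbf{(M1)}] The coefficients $b$ and $\sigma$ are Lipschitz on $Q$, and $\sigma\sigma^\top$ is positive definite on $Q$.
\item[\textbf{(M2)}] The driver $f$ is locally Lipschitz in all its variables, and Lipschitz in $(y,z)$ uniformly in $(t,x)$.
\item[\textbf{(M3)}] The functions $g_{ij}$ and $h_i$ are of class $C^3$, and $g_{ii}=0$. For some $c>0$ and all $i\ne j$, $j\ne l$,
\[
g_{ij}\ge c,\qquad g_{ij}+g_{jl}\ge g_{il}+c,\qquad h_i\ge h_j-g_{ij}(T,\cdot)+c .
\]
\end{itemize}
Fix $\alpha\in(0,1)$ and let $\phi\in C^\alpha(Q;\R^m)$. H\"older spaces refer to the parabolic distance. We use the standard $W^{2,1}_p$ estimates, embeddings and Schauder estimates \cite{LSU}, and the It\^o--Krylov formula \cite{Kr}. Since the equations are backward, interior estimates hold up to $t=0$.

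For $(t,x)\in Q$, the \emph{associated reflected BSDE} is \eqref{bsde} on $[t,T]$, with driver $(f+\phi)(s,X^{t,x}_s,y,z)$, costs $g_{ij}(s,X^{t,x}_s)$ and terminal value $h(X^{t,x}_T)$. It satisfies (H1)--(H3), and Section 3 applies with constants that do not depend on $(t,x)$.

For $F\in C(Q;\R^m)$, consider \eqref{pde} with $f+\phi$ replaced by $F(t,x)$. By \cite{HM,HMN}, this frozen system has a unique continuous viscosity solution $u^F$ of polynomial growth, which is therefore periodic. Moreover $u^F(s,X^{t,x}_s)$ is the first component of the frozen solution with source $F(s,X^{t,x}_s)$.

\begin{definition}
A \emph{viscosity solution} of \eqref{pde} is a function $u\in C(Q;\R^m)$, with $D_xu$ continuous on $Q$, which is a viscosity solution of the frozen system for $F=f(\cdot,u,\sigma^\top D_xu)+\phi$.
\end{definition}

\begin{proposition}\label{reg}
(i) For $1<p<\infty$, we have $\|u^F\|_{W^{2,1}_p(Q)}\le C_p(1+\|F\|_\infty)$. The second component of the frozen solution is $(\sigma^\top D_xu^F)(s,X^{t,x}_s)$.

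\noindent(ii) System \eqref{pde} has a viscosity solution. For $\|\phi\|_\infty$ bounded, its solutions form a bounded set in every $W^{2,1}_p(Q)$.
\end{proposition}

\begin{proof}
(i) Let $P_r\varphi(t,x):=\E[\varphi((t+r)\wedge T,X^{t,x}_{(t+r)\wedge T})]$, and write $u=u^F$. By Lemma \ref{basic}(ii), the function $G_\delta:=(u-P_\delta u)/\delta$ is bounded by $C(1+\|F\|_\infty)$, and it vanishes at $t=T$. The semigroup property gives
\[
v_\delta(t,x):=\frac1\delta\int_0^\delta P_ru(t,x)dr=\E\Big[h(X^{t,x}_T)+\int_t^TG_\delta(s,X^{t,x}_s)ds\Big].
\]
So $v_\delta$ is the $W^{2,1}_p$ solution of $\mathcal Dv_\delta=-G_\delta$ with $v_\delta(T,\cdot)=h$, and it obeys the stated bound. As $\delta\to0$, $v_\delta$ tends to $u$ uniformly. The It\^o--Krylov formula identifies $Z$.

(ii) By Lemma \ref{basic}(i), $\|u^F-u^{F'}\|_\infty\le T\|F-F'\|_\infty$. By (i), $u^F$ and $D_xu^F$ are bounded in $C^\beta$ for every $\beta<1$ when $F$ is bounded. Hence the map $\Psi(F):=f(\cdot,u^F,\sigma^\top D_xu^F)+\phi$ is continuous and compact on $C(Q;\R^m)$.

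Suppose that $F=\lambda\Psi(F)$ with $\lambda\in[0,1]$. Lemma \ref{apriori}, applied to the driver $\lambda(f+\phi)$, gives $\|u^F\|_\infty\le C$. For $p>k+2$ and any $\eta>0$, interpolation and (i) give
\[
\|F\|_\infty\le C(1+\|D_xu^F\|_\infty)\le C_\eta+\eta\|u^F\|_{W^{2,1}_p}\le C_\eta+\eta C_p(1+\|F\|_\infty).
\]
Taking $\eta$ small bounds $\|F\|_\infty$. This proves the bound on the solutions, and Schaefer's fixed point theorem gives existence.
\end{proof}

For a solution $u$, set $a_{ij}:=u^i-u^j+g_{ij}$ and $d_i:=\min_{j\ne i}a_{ij}$. By (M3),
\begin{equation}\label{tri}
a_{ij}+d_j\ge c\ \ \text{ for }i\ne j,\qquad d_i(T,\cdot)\ge c .
\end{equation}
On $\{d_j>0\}$ we have $\mathcal Du^j=-F^j$ with $F\in C^\alpha$. So $u^j$ is locally of class $C^{2+\alpha}$ on this set, for $t<T$.

\begin{definition}
Let $i,j,l$ be distinct. A \emph{junction} of type $(i,j,l)$ is a point of $Q$ at which $a_{ij}=a_{il}=0$. By \eqref{tri}, the function
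\[
\psi:=a_{ij}-a_{il}=(u^l-g_{il})-(u^j-g_{ij})
\]
is of class $C^{2+\alpha}$ near such a point. The junction is \emph{nondegenerate} if $\partial_t\psi\cdot\det D_x^2\psi\ne0$ there. We denote by $\mathcal O$ the set of $\phi\in C^\alpha(Q;\R^m)$ for which \eqref{pde} has a solution all of whose junctions are nondegenerate.
\end{definition}

At a junction, $a_{ij}$ and $a_{il}$ attain their minimum. Hence $\psi=0$ and $D_x\psi=0$ there.

\begin{proposition}\label{weakstrong}
Let $u$ be a solution all of whose junctions are nondegenerate. There are a summable cover $\mathcal P$ and a constant $M$ with the following property. For every $(t_0,x_0)\in Q$, the frozen solution with first component $Y_s=u(s,X^{t_0,x_0}_s)$ is $(\mathcal P,M)$-close on $[t_0,T]$ to every frozen solution with the same costs for which $\eps(t_0)<\infty$.
\end{proposition}

\begin{proof}
\textbf{Step 1: The cover.}
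Each $a_{ij}$ is nonnegative and has a $\frac12$-H\"older gradient in $x$. Taking a step of length $a_{ij}^{2/3}$ against the gradient, we obtain $|D_xa_{ij}|\le Ca_{ij}^{1/3}$.

Near a nondegenerate junction $(\bar t,\bar x)$, put $\rho^2=|t-\bar t|+|x-\bar x|^2$. Taylor's formula gives
\[
D_x\psi=D^2_x\psi(\bar t,\bar x)(x-\bar x)+o(\rho),\qquad\psi=\partial_t\psi(\bar t,\bar x)(t-\bar t)+O(|x-\bar x|^2)+o(\rho^2).
\]
Therefore, in a neighbourhood of the junction,
\[
\rho^2\le C(|\psi|+|D_x\psi|^2)\le C(a_{ij}+a_{il})^{2/3}.
\]
So the junctions are isolated, and there are finitely many of them. Let $\mathcal T$ be the finite set formed by their times and by $T$. By compactness, there is $c_1>0$ such that
\[
\min\{c,\ (a_{ij}+a_{il})(t,x)\}\ge c_1\operatorname{dist}(t,\mathcal T)^{3/2}\quad\text{on }Q,\ \text{ for all distinct }i,j,l .
\]
Cut each set $\{2^{-n-1}T\le\operatorname{dist}(t,\mathcal T)\le2^{-n}T\}$, $n\ge0$, into $O(2^{n/2})$ intervals of length at most $c\wedge c_1(2^{-n-1}T)^{3/2}$. These intervals form a summable cover $\mathcal P$, because $\sum_n2^{n/2}2^{-3n/4}<\infty$. For $I\in\mathcal P$ and $\gamma:=|I|$, we have
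\begin{equation}\label{gap}
\gamma\le c,\qquad a_{ij}+a_{il}\ge\gamma\ \text{ on }I\times\mathbb T^k\ \text{ for all distinct }i,j,l .
\end{equation}

\smallskip\noindent\textbf{Step 2: The estimate on one interval.}
Let $I\in\mathcal P$ and $t\in I$ with $t\ge t_0$. Put $s=\max I$ and $\eps=\eps(t)$. From now on, $a_e$ is evaluated along $X^{t_0,x_0}$. The source of $Y$ is bounded, so Lemma \ref{basic}(ii) gives
\begin{equation}\label{Kg}
\E_t\Big[\int_t^sG_rdr+K^j_s-K^j_t\Big]\le C\gamma\qquad\text{for all }j .
\end{equation}

Suppose first that $\eps\ge\gamma/10$. Subtracting the two equations, we get $\E_t[K'^j_s-K'^j_t]\le C\gamma+3\eps\le C\eps$. It\^o's formula for $(\delta Y^j)^2$ then gives $\E_t\int_t^s|\delta Z^j_r|^2dr\le C\eps^2$.

Suppose now that $\eps<\gamma/10$. At time $t$, declare a pair $e$ \emph{on} if $a_e(t)\le\gamma/4$, and \emph{off} otherwise. Afterwards, an off pair turns on when $a_e$ reaches $\gamma/4$, and an on pair turns off when $a_e$ reaches $\gamma/3$. While $e$ is off, $a_e\ge\gamma/4$ and $a'_e\ge\gamma/4-2\eps>0$. While $e$ is on, $a_e\le\gamma/3$. By \eqref{tri} and \eqref{gap}, the set of pairs that are on is always separated.

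Let $U_e$ be the number of times that $e$ turns off before $s$. Since $a_e\ge0$,
\[
\frac\gamma{12}\,U_e\le\int_t^s\mathbf 1_{\{e\text{ is on}\}}\,da_e+\frac\gamma4 .
\]
By Lemma \ref{basic}(iii) and \eqref{Kg}, the conditional expectation of the integral is at most $C\gamma$. Hence $\E_t[U_e]\le C$. The total number of changes is at most $\sum_e(2U_e+1)$. We apply Lemma \ref{sep} between consecutive changes and sum. This gives
\[
\E_t\int_t^s|\delta Z_r|^2dr\le C\eps\Big(C\eps+\E_t\int_t^s|\delta F_r|dr\Big)\le M\eps^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{dense}
The set $\mathcal O$ is dense in $C^\alpha(Q;\R^m)$.
\end{proposition}

\begin{proof}
Fix $\phi$ and a solution $u$, and let $F=f(\cdot,u,\sigma^\top D_xu)+\phi$. We perturb $u$ and then read off the new running payoff.

Let $\mathcal V$ be the finite-dimensional space of functions $(T-t)(p(x)+tq(x))$, where $p,q$ are trigonometric polynomials of degree at most $2$. At each point with $t<T$, the jet map $\varphi\mapsto(\varphi,D_x\varphi,D^2_x\varphi,\partial_t\varphi)$ sends $\mathcal V$ onto $\R\times\R^k\times\mathrm{Sym}_k\times\R$. Let $\theta\in\mathcal V^m$ with $\|\theta\|_\infty<c/32$.

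\smallskip\noindent\textbf{Step 1: The perturbed solution.}
Let $O_i:=\max_{j\ne i}(u^j+\theta_j-g_{ij})$, and let $v^i$ be the continuous viscosity solution of the scalar obstacle problem
\[
\min\{v^i-O_i\,;\ -\mathcal Dv^i-F^i\}=0,\qquad v^i(T,\cdot)=h_i .
\]
It exists, is unique and is the value of an optimal stopping problem \cite{EKPPQ}. For $\theta=0$ it equals $u^i$, so $|v^i-u^i|\le\|\theta\|_\infty$.

Choose smooth functions $\zeta_i:Q\to[0,1]$, independent of $\theta$, with $\zeta_i=1$ on $\{d_i\le c/4\}$ and $\zeta_i=0$ on $\{d_i\ge c/2\}$. Define
\[
\tilde u^i:=u^i+\zeta_i(v^i-u^i)+(1-\zeta_i)\theta_i,\qquad\tilde O_i:=\max_{j\ne i}(\tilde u^j-g_{ij}).
\]
Then $|\tilde u-u|\le\|\theta\|_\infty$ and $\tilde u(T,\cdot)=h$. By \eqref{tri},
\begin{equation}\label{shift}
\tilde u^j=u^j+\theta_j\quad\text{wherever }a_{ij}\le c/2\text{ for some }i\ne j .
\end{equation}
We check the equation for $\tilde u^i$ on two open sets which cover $Q$.

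On $\{d_i<c/4\}$ we have $\tilde u^i=v^i$. The maxima defining $O_i$ and $\tilde O_i$ are attained only by modes $j$ with $a_{ij}\le c/2$, so $\tilde O_i=O_i$ by \eqref{shift}. On this set we put $\tilde F^i:=F^i$.

On $\{d_i>c/8\}$ we have $v^i>O_i$ and $\tilde u^i>\tilde O_i$. In particular $\mathcal D(v^i-u^i)=0$ there. On this set we put $\tilde F^i:=F^i-\mathcal D(\tilde u^i-u^i)$.

The two definitions agree on the overlap, and $\tilde u$ is a viscosity solution of the frozen system with source $\tilde F$. So $\tilde u=u^{\tilde F}$. Interior Schauder estimates for $v^i-u^i$ on $\{c/5\le d_i\le3c/4\}$ give $\|\tilde F-F\|_{C^\alpha}\le C\|\theta\|_\infty$, because all norms on $\mathcal V$ are equivalent.

Thus $\tilde u$ solves \eqref{pde} with the payoff $\tilde\phi:=\tilde F-f(\cdot,\tilde u,\sigma^\top D_x\tilde u)$. As $\theta\to0$, Proposition \ref{reg}(i) shows that $f(\cdot,\tilde u,\sigma^\top D_x\tilde u)$ stays bounded in $C^\beta$ for $\alpha<\beta<1$, and converges uniformly to $f(\cdot,u,\sigma^\top D_xu)$. By interpolation, $\tilde\phi\to\phi$ in $C^\alpha$.

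\smallskip\noindent\textbf{Step 2: Almost every $\theta$ gives nondegenerate junctions.}
Every junction of $\tilde u$ of type $(i,j,l)$ lies in the compact set $\Sigma:=\{a_{ij}\le c/4,\ a_{il}\le c/4\}$, which does not meet $\{t=T\}$. In a fixed neighbourhood of $\Sigma$, the function $\psi$ is of class $C^{2+\alpha}$, and \eqref{shift} gives
\[
\tilde\psi=\psi+\theta_l-\theta_j .
\]
Draw $\theta$ uniformly from a small ball of $\mathcal V^m$. The jet of $\tilde\psi$ at a point of $\Sigma$ has bounded support and bounded density, uniformly over $\Sigma$.

Cover $\Sigma$ by $O(r^{-k-2})$ parabolic balls of radius $r$ with centres in $\Sigma$. If one of them contains a degenerate junction, then at its centre
\[
|\tilde\psi|\le Cr^2,\qquad|D_x\tilde\psi|\le Cr,\qquad|\partial_t\tilde\psi\cdot\det D^2_x\tilde\psi|\le Cr^\alpha .
\]
The zero set of the polynomial $(s,S)\mapsto s\det S$ is Lebesgue null. So this event has probability $o(r^{k+2})$, uniformly in the centre. Summing over the balls and letting $r\to0$, we see that almost surely there is no degenerate junction of this type. There are finitely many types. Hence $\tilde\phi\in\mathcal O$ for arbitrarily small $\theta$.
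\end{proof}

\begin{theorem}\label{mainB}
Assume (M1)--(M3) and let $\alpha\in(0,1)$. The set $\mathcal O$ is open and dense in $C^\alpha(Q;\R^m)$. For every $\phi\in\mathcal O$ the following hold.
\begin{itemize}
\item[(i)] System \eqref{pde} has a unique viscosity solution $u$.
\item[(ii)] For every $(t,x)\in Q$, the associated reflected BSDE has a unique solution in $\mathcal S^2\times\mathcal H^2\times\mathcal A^2$, and
\[
Y_s=u(s,X^{t,x}_s),\qquad Z_s=(\sigma^\top D_xu)(s,X^{t,x}_s).
\]
\item[(iii)] There is a constant $C_\phi$ such that every solution $u'$ for any payoff $\phi'\in C^\alpha(Q;\R^m)$ satisfies $\|u-u'\|_\infty\le C_\phi\|\phi-\phi'\|_\infty$.
\item[(iv)] The iterates $u^{F_n}$, where $F_0=0$ and $F_{n+1}=f(\cdot,u^{F_n},\sigma^\top D_xu^{F_n})+\phi$, converge to $u$ uniformly and geometrically.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\phi\in\mathcal O$ and let $u$ be a solution with nondegenerate junctions. Fix $(t,x)$. By Proposition \ref{reg}, $u$ provides a solution of the associated reflected BSDE, that is, a fixed point $F$ of $\Theta$.

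Consider any solution of the associated reflected BSDE for a payoff $\phi'$, whether Markovian or not. Its source $F'$ satisfies $\|F'\|_*<\infty$ by Lemma \ref{apriori}. Propositions \ref{weakstrong} and \ref{contr} give
\[
\nn{F-F'}\le2C_1\|\phi-\phi'\|_\infty ,
\]
with constants independent of $(t,x)$. Taking $\phi'=\phi$ proves (ii). Every viscosity solution provides a solution of the associated reflected BSDE, so \eqref{c2} at the initial time proves (iii), and hence (i). The same two propositions give $\nn{F-\Theta^n(0)}\le2^{-n}\nn F$, which proves (iv).

Density is Proposition \ref{dense}. To prove openness, suppose that $\phi_n\to\phi$ in $C^\alpha$ with $\phi_n\notin\mathcal O$. Choose a solution $u_n$ for $\phi_n$. It has a degenerate junction. Along a subsequence, these junctions have the same type $(i,j,l)$ and converge to a point of $Q$. By (iii), $u_n\to u$ uniformly, so this point is a junction of $u$.

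By \eqref{tri}, in a fixed neighbourhood of this point and for large $n$, the functions $u_n^j$ and $u_n^l$ lie strictly above their obstacles. Their sources are bounded in $C^\alpha$ by Proposition \ref{reg}(ii). By the Schauder estimates, the corresponding functions $\psi_n$ are bounded in $C^{2+\alpha}$ in a smaller neighbourhood. So $\partial_t\psi_n$ and $D^2_x\psi_n$ converge uniformly there to $\partial_t\psi$ and $D_x^2\psi$. The limiting junction is therefore degenerate, which is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMO} K. Bahlali, B. Mezerdi and Y. Ouknine, Some generic properties in backward stochastic differential equations with continuous coefficient, \emph{Monte Carlo Methods Appl.} 7 (2001).

\bibitem{BCR} C. B\'en\'ezet, J.-F. Chassagneux and A. Richou, Switching problems with controlled randomisation and associated obliquely reflected BSDEs, arXiv:2001.11308.

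\bibitem{CG} R. Catellier and M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, \emph{Stochastic Process. Appl.} 126 (2016).

\bibitem{CEK} J.-F. Chassagneux, R. Elie and I. Kharroubi, A note on existence and uniqueness for solutions of multidimensional reflected BSDEs, \emph{Electron. Commun. Probab.} 16 (2011).

\bibitem{CR} J.-F. Chassagneux and A. Richou, Obliquely reflected backward stochastic differential equations, arXiv:1710.08989.

\bibitem{Da} A. M. Davie, Uniqueness of solutions of stochastic differential equations, \emph{Int. Math. Res. Not.} (2007).

\bibitem{DFH} T. De Angelis, G. Ferrari and S. Hamad\`ene, A note on a new existence result for reflected BSDEs with interconnected obstacles, arXiv:1710.02389.

\bibitem{DHP} B. Djehiche, S. Hamad\`ene and A. Popier, A finite horizon optimal multiple switching problem, \emph{SIAM J. Control Optim.} 48 (2009).

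\bibitem{EKPPQ} N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M.-C. Quenez, Reflected solutions of backward SDE's, and related obstacle problems for PDE's, \emph{Ann. Probab.} 25 (1997).

\bibitem{Ev} S. N. Evans, On the Hausdorff dimension of Brownian cone points, \emph{Math. Proc. Cambridge Philos. Soc.} 98 (1985).

\bibitem{HMN} S. Hamad\`ene, M. Mnif and S. Neffati, Viscosity solutions of systems of PDEs with interconnected obstacles and switching problem without monotonicity condition, arXiv:1802.04747.

\bibitem{HM} S. Hamad\`ene and M.-A. Morlais, Viscosity solutions of systems of PDEs with interconnected obstacles and switching problem, \emph{Appl. Math. Optim.} 67 (2013).

\bibitem{HZ} S. Hamad\`ene and J. Zhang, Switching problem and related system of reflected backward SDEs, \emph{Stochastic Process. Appl.} 120 (2010).

\bibitem{HT} Y. Hu and S. Tang, Multi-dimensional BSDE with oblique reflection and optimal switching, \emph{Probab. Theory Related Fields} 147 (2010).

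\bibitem{Kr} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'ceva, \emph{Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{PP} E. Pardoux and S. Peng, Backward doubly stochastic differential equations and systems of quasilinear SPDEs, \emph{Probab. Theory Related Fields} 98 (1994).

\end{thebibliography}
\end{document}
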